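# Asymptotically Optimal Caching for Static Users under Retransmissions in Poisson Small Cell Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A static user who is allowed $n$ transmissions from the closest small cell holding its file faces the same geometry in every attempt. We ask how small its outage probability can be when the caches are filled jointly, using the locations of the cells but not that of the user. We consider a Poisson network with Rayleigh fading and no noise, fix the library size $K$ and the cache size $L<K$, and let $n\to\infty$. Under the best independent placement, the outage decays as a power of $n$ whose exponent vanishes with $L/K$. Under the best stationary placement, the exponent is strictly larger and does not depend on $K$ or $L$. For every signal-to-interference threshold except one critical value, we find the exact order of the optimal outage. Above the critical threshold, and below it when $K>2L$, we also find the constant: the optimum is asymptotically equal to that of a genie who knows where the user is. Below the critical threshold with $K\le 2L$, the genie keeps a constant-factor advantage.

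**Index Terms.** Stochastic geometry, coordinated caching, retransmissions, static user, hit probability, outage exponent.

## I. Introduction

Retransmissions give a static user new fading but no new neighbours. After many attempts, the users still in outage are those for whom the closest copy of the requested file is badly located. How many such users there are depends on the arrangement of the files in space. Caching probabilities alone do not describe this arrangement.

If the location of the user were known, the best arrangement would be clear. Its closest station would store the $L$ most popular files, its second closest the next $L$, and so on. A real placement must serve all locations at once. This leads to our question: *what is the best that any placement can do for a static user with many retransmissions, and how much is lost by not knowing where the user is?*

*Prior work.* Krishnan, Afshang and Dhillon [1] added retransmissions to probabilistic caching of the kind studied in [2]. They found that the optimal caching probabilities for a highly mobile user become uniform as $n\to\infty$. For a static user they expressed the hit probability as an alternating sum and concluded that popular files should be favoured. Wen *et al.* [3] extended this analysis to heterogeneous networks with discontinuous transmission and studied small thresholds at fixed $n$. The moments of the conditional success probability were found by Haenggi [4] for closest-station association, and by Yang *et al.* [5] for random caching. Danufane and Di Renzo [6] computed the delay distribution without caching. The caching models in these works fill the caches independently.

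Spatially correlated placements were studied by Malak *et al.* [7], [8], who showed that particular repulsive thinnings can improve the hit probability. We know of no earlier determination of the optimal retransmission outage over all placements, even at the level of its exponent. One obstacle is that no colouring can serve all discs. For every $k$, some finite planar set has, under every two-colouring, a disc containing at least $k$ points that all have the same colour [9].

*Contributions.* For fixed $K>L$ and $n\to\infty$, we prove the following in the static, cache-aware model of [1].

- We find the outage exponent of the best independent placement, and show that its caching probabilities tend to $L/K$ (Theorem 1).
- We find the best exponent over all stationary placements. It does not depend on $K$ or $L$, and one simple placement attains it at every threshold (Theorem 2).
- Away from one critical threshold, we find the exact order of the optimal outage and determine when it is asymptotically equal to the genie bound (Theorem 3). This is the main result.

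## II. System Model

The small cell base stations form a Poisson point process (PPP) $\Phi$ in the plane. By scale invariance we take its density to be $1/\pi$. The user is at the origin. Let $x_j$ be its $j$th closest station and $r_j=|x_j|$. We write $x_j(z)$ and $r_j(z)$ for the $j$th closest station to $z$ and its distance from $z$, and $B(z,r)$ for an open disc.

The library has $K$ files with Zipf request probabilities $p_1>\dots>p_K>0$. Only this strict ordering is used. Each station stores at most $L$ whole files, where $1\le L<K$. Put
$$m=\lceil K/L\rceil\ge2 .$$
Split the library, in order of popularity, into $m$ blocks of $L$ files, the last possibly shorter. Let $\omega_j$ be the total request probability of block $j$.

*Retransmissions.* All stations transmit in every slot, the pathloss exponent is $\alpha>2$, and $\delta=2/\alpha$. Fading is Rayleigh and independent across stations and slots. An attempt succeeds when the signal-to-interference ratio exceeds $T>0$. Given $\Phi$, attempts from a station at distance $r$ succeed independently with probability
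$$P(r)=(1+T)e^{-S(r)},\qquad S(r)=\sum_{y\in\Phi}\log\big(1+T(r/|y|)^\alpha\big). \tag{1}$$
The factor $1+T$ removes the serving station from the sum. The function $S$ is increasing.

*Cell selection policy.* The user connects to the closest station that stores its file, which is Policy 2 of [1]. Under Policy 1 the user always connects to $x_1$, so storing the first block everywhere is optimal.

*Cache placement.* A *stationary placement* is a random assignment of files to stations, independent of the fading, whose joint law with $\Phi$ is translation invariant. It may depend on all of $\Phi$ and on all parameters, including $n$. If $x_{J_i}$ is the closest station storing file $i$, then
$${\tt P}_{\rm out}(n)=1-{\tt P}_{\rm hit}(n)=\sum_{i=1}^K p_i\,\mathbb E\big[(1-P(r_{J_i}))^n\big].$$
A file stored nowhere is always in outage. Let ${\tt P}^*_{\rm out}(n)$ be the infimum over stationary placements.

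## III. Hit Probability

Put $v(u)=1+Tu^{-1/\delta}$ and
$$F(s)=1-\int_1^\infty (v(u)^s-1)\,du,\qquad G(s)=\int_0^1v(u)^s\,du .$$
The function $G$ is finite for $s<\delta$. The function $F$ is entire, and on $[0,\infty)$ it decreases strictly from $1$ to $-\infty$. Let $s_0$ be its positive zero, and set
$$\mu=-F'(s_0)>0,\qquad \sigma=\min(\delta,s_0).$$
As $T$ grows, $s_0$ decreases continuously and strictly from $\infty$ to $0$. The *critical threshold* $T_c$ is defined by $s_0=\delta$.

### A. Genie-aided placement

Write $P_j=P(r_j)$, $o_j=(1-P_j)^n$, $o_0=0$ and $q_j(n)=\mathbb E[o_j]$. Given the stations and the caches, the outage probability is
$$\sum_{j\ge1}(o_j-o_{j-1})\sum_{i:J_i\ge j}p_i . \tag{2}$$
The $j-1$ closest stations hold at most $(j-1)L$ files. For $j\le m$, the inner sum is therefore at least $\omega_j+\dots+\omega_m$. Hence every placement satisfies
$${\tt P}_{\rm out}(n)\ \ge\ {\tt P}_{\rm genie}(n):=\sum_{j=1}^m\omega_jq_j(n). \tag{3}$$
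A genie attains this bound by putting block $j$ at $x_j$.

**Lemma 1.** *For $\operatorname{Re}s<\sigma$,*
$$\mathbb E[P_j^{-s}]=G(s)^{j-1}F(s)^{-j}. \tag{4}$$
*As $n\to\infty$,*
$$q_j(n)\sim\frac{\Gamma(s_0)G(s_0)^{j-1}}{(j-1)!\,\mu^j}\,\frac{(\log n)^{j-1}}{n^{s_0}}\qquad(T>T_c,\ j\ge1),$$
$$q_j(n)\sim\frac{\Gamma(\delta)(\delta T^\delta)^{j-1}}{(j-2)!\,F(\delta)^j}\,\frac{(\log n)^{j-2}}{n^{\delta}}\qquad(T<T_c,\ j\ge2).$$
*For $T<T_c$ we have $q_1(n)=o(n^{-\delta})$. For $T=T_c$ we have $q_j(n)=\Theta(n^{-\delta}(\log n)^{2j-2})$. The same estimates hold for $\mathbb E[e^{-nP_j}]$ with real $n$.*

*Proof.* See Appendix A. ∎

The case $j=1$ of (4) is due to [4]. The lemma shows that ${\tt P}_{\rm genie}\sim\omega_mq_m$.

### B. Independent placement

Suppose, as in [1], that each station stores file $i$ with probability $b_i$, independently of the other stations, with $\sum_ib_i=L$. For $0<b<1$, the function $F-(1-b)G$ decreases strictly from $b$ to $-\infty$ on $[0,\delta)$. Call its zero $\sigma_b$. Since $F(\sigma_b)>0$, we have $\sigma_b<\sigma$. Also, $\sigma_b$ increases strictly with $b$.

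**Theorem 1.** *The best independent placement has outage $\Theta(n^{-\sigma_{L/K}})$. Its caching probabilities satisfy $b_i^*\to L/K$ as $n\to\infty$. Moreover,*
$$\sigma_b\sim b\,\frac{\sin\pi\delta}{\pi T^\delta}\qquad(b\to0).$$

*Proof.* Let $\varphi_n(b)$ be the outage of a file cached with probability $b$. The serving rank is geometric with parameter $b$, so $\varphi_n$ is nonincreasing. By (4), the success probability has moment of order $-s$ equal to
$$\sum_{j\ge1}b(1-b)^{j-1}\frac{G(s)^{j-1}}{F(s)^j}=\frac{b}{F(s)-(1-b)G(s)},\qquad \operatorname{Re}s<\sigma_b. \tag{5}$$
Equivalent formulas appear in [3], [5]. Appendix A deduces from (5) that $\varphi_n(b)\sim C_bn^{-\sigma_b}$ with $C_b>0$.

Some $b_i$ is at most $L/K$, so the optimum lies between $p_K\varphi_n(L/K)$ and $\varphi_n(L/K)$. If $b_i^*\le b<L/K$ along a subsequence, then $p_K\varphi_n(b)\le\varphi_n(L/K)$ there. This contradicts $\sigma_b<\sigma_{L/K}$. Since $\sum_ib_i^*=L$, every $b_i^*$ tends to $L/K$.

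Finally, $(G-F)(\sigma_b)=bG(\sigma_b)$, and $(G-F)'(0)=\int_0^\infty\log v(u)\,du=\pi T^\delta/\sin\pi\delta$. ∎

### C. Round-robin placement

From now on we colour the stations with $1,\dots,m$, and a station of colour $j$ stores block $j$. Let $R$ be the radius of the smallest closed disc about the origin that contains all colours. By (1), the conditional outage is at most
$$\exp(-ne^{-S(R)}). \tag{6}$$

Take a stationary system of nested dyadic grids, independent of $\Phi$. It has squares of side $2^i$ for every $i\in\mathbb Z$, and each grid is uniformly shifted. Order the four children of every square in a fixed way. This orders $\Phi$ so that the stations of each square are consecutive, because any two stations almost surely share a square.

Colour the stations cyclically along this order, with a uniformly random phase. We call this stationary placement *round robin*. Systematic selection along such an order is a standard device in spatial sampling [10], and hierarchical partitions were used to order Poisson points in [11].

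We will also need local modifications. An *$(h,D)$-patched* colouring agrees with round robin outside a family of sets of stations, called patches, with three properties:

- Each patch has at most $h$ stations and diameter at most $D$.
- Each patch carries all $m$ colours.
- Distinct patches are at distance at least $D$.

**Lemma 2.** *Let $0<\varepsilon<1$ and $k(\varepsilon,h)=\lceil32\pi m(h+1)/\varepsilon^2\rceil$. In an $(h,D)$-patched colouring, if $B(0,r)$ misses a colour, then $B(0,(1-\varepsilon)r)$ contains fewer than $k=k(\varepsilon,h)$ stations. In particular, $R\le r_k/(1-\varepsilon)$.*

*Proof.* Consider the dyadic squares with diameter in $(\varepsilon r/4,\varepsilon r/2]$ that meet $B(0,(1-\varepsilon)r)$. They lie in $B(0,(1-\varepsilon/2)r)$, so there are at most $32\pi/\varepsilon^2$ of them.

If one of them met two patches, then $D\le\varepsilon r/2$, and these patches would lie in $B(0,r)$. This is impossible, so each square has at most $h$ recoloured stations. A square with $m(h+1)$ or more stations would then retain every colour. Hence each has fewer. ∎

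**Theorem 2.** *For every $T>0$ and $K>L$,*
$${\tt P}^*_{\rm out}(n)=n^{-\sigma+o(1)},$$
*and round robin attains this exponent. If $T<T_c$, its outage is $O({\tt P}_{\rm genie}(n))$.*

*Proof.* The lower bound follows from (3) and Lemma 1. Apply Lemma 2 with no patches, and let a prime denote the threshold $T'=T(1-\varepsilon)^{-\alpha}$. Then
$$S(R)\le S(r_k/(1-\varepsilon))=S'(r_k).$$
By (6) and Lemma 1, the outage is at most $\mathbb E[\exp(-nP'_k/(1+T'))]=n^{-\sigma'+o(1)}$. Now let $\varepsilon\to0$. The last assertion is proved in Appendix B. ∎

### D. Optimal placement

The preceding argument loses a factor $n^{o(1)}$. Our main result removes this loss when $T\ne T_c$.

**Theorem 3.** *Fix $\alpha>2$, $K>L$ and $T\ne T_c$, and let $n\to\infty$.*

*(i) If $T>T_c$, then*
$${\tt P}^*_{\rm out}(n)\sim{\tt P}_{\rm genie}(n)\sim\frac{\omega_m\Gamma(s_0)G(s_0)^{m-1}}{(m-1)!\,\mu^m}\,\frac{(\log n)^{m-1}}{n^{s_0}} .$$

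*(ii) If $T<T_c$ and $K>2L$, then*
$${\tt P}^*_{\rm out}(n)\sim{\tt P}_{\rm genie}(n)\sim\frac{\omega_m\Gamma(\delta)(\delta T^\delta)^{m-1}}{(m-2)!\,F(\delta)^m}\,\frac{(\log n)^{m-2}}{n^{\delta}} .$$

*(iii) If $T<T_c$ and $K\le2L$, then ${\tt P}^*_{\rm out}(n)=\Theta(n^{-\delta})$, but*
$$\liminf_{n\to\infty}{\tt P}^*_{\rm out}(n)/{\tt P}_{\rm genie}(n)>1 .$$

*Proof.* Let $\mathcal A$ be the event that $x_1,\dots,x_{m-1}$ carry the colours $1,\dots,m-1$ in some order and $x_m$ has colour $m$. By (6), any colouring satisfies
$${\tt P}_{\rm out}(n)\le\omega_mq_m+q_{m-1}+\mathbb E\big[\exp(-ne^{-S(R)});\mathcal A^c\big]. \tag{7}$$
Here $q_{m-1}=o(q_m)$. For (i) and (ii), it is therefore enough to find stationary colourings for which the last term, divided by $q_m$, has an arbitrarily small upper limit. Appendix B does this for (ii) and also proves (iii). Appendix C does it for (i). ∎

## IV. Results and Discussion

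For illustration take $\alpha=4$. Then $F(1/2)=\sqrt{1+T}-\sqrt T\operatorname{arsinh}\sqrt T$, so $T_c\approx2.28$, or about $3.6$ dB.

*1) Effect of library size.* At $T=0$ dB, the outage exponents are as follows.

| $K/L$ | 2 | 3 | 10 | 100 |
|---|---|---|---|---|
| Best independent placement (rounded) | 0.19 | 0.12 | 0.033 | 0.0032 |
| Round robin and best stationary placement | 0.5 | 0.5 | 0.5 | 0.5 |

For $K=3$, $L=1$ and Zipf parameter $1.2$, the optimal outage is asymptotic to about $0.46\,n^{-1/2}\log n$. The best independent placement decays roughly as $n^{-0.12}$.

*2) Why the genie can be matched.* The constructions reflect two causes of late outage. Below $T_c$, the user is very close to a tight group of $m-1$ stations, which drown out the rest. Above $T_c$, it is at the centre of a hole with area of order $\log n$ that contains $m-1$ stations. Both patterns can be recognized from $\Phi$ alone, so the placement can prepare for a user there. When $m=2$, every single station is a tight group. Neighbouring stations then make conflicting demands, which explains case (iii).

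*3) Range of validity.* The limits are taken with $K$ and $L$ fixed, and convergence can be slow when $m$ is large. The placements that attain the constants depend on $n$ and $T$, whereas round robin does not.

## V. Conclusions

For a static user in the model of [1], independent caching gives an outage exponent that shrinks as the library grows. Coordination removes this dependence. Away from the critical threshold, the library size affects only the constant and a power of $\log n$. Knowing the user's location then helps at leading order only when $T<T_c$ and $K\le2L$. We have not determined the optimal constant in that case, and at $T=T_c$ we have determined only the exponent.

## Appendix

Throughout, $t=\log n$ and $n$ is large.

### A. Proof of Lemma 1

The variable $r_j^2$ has the Gamma$(j,1)$ law. Given $r_j^2=a$, the ratios $r_i^2/r_j^2$ with $i<j$ are ordered independent uniform variables. They contribute $G(s)^{j-1}$ to $\mathbb E[P_j^{-s}]$. The farther stations are independent of these ratios and contribute $e^{a(1-F(s))}$, by the generating functional of the PPP. Integrating over $a$ gives (4).

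We use the standard Mellin method [12]. For $0<c<\sigma$,
$$\mathbb E[e^{-nP_j}]=\frac1{2\pi \mathrm i}\int_{\operatorname{Re}s=c}\Gamma(s)n^{-s}G(s)^{j-1}F(s)^{-j}\,ds .$$
To continue $G$, write
$$G(s)=\frac{\delta T^s}{\delta-s}+\int_0^1u^{-s/\delta}\big[(T+u^{1/\delta})^s-T^s\big]du .$$
The integral is analytic and $O(|s|)$ for $0\le\operatorname{Re}s\le1$. Next, for $x\ge0$,
$$\operatorname{Re}F(x+\mathrm iy)\ge F(x)+\int_1^2\big(1-\cos(y\log v(u))\big)du. \tag{8}$$
The last integral is positive for $y\neq0$, and it tends to $1$ as $|y|\to\infty$ by the Riemann–Lebesgue lemma. So in some strip $0\le\operatorname{Re}s\le s_0+\varepsilon$, the only zero of $F$ is the simple zero $s_0$, and $1/F$ is bounded outside a neighbourhood of it.

Since $\Gamma$ decays exponentially on vertical lines, we may move the contour slightly past $\sigma$. A pole of the moment function with leading term $A(\sigma-s)^{-\kappa}$ contributes
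$$(1+o(1))\,A\,\Gamma(\sigma)\,n^{-\sigma}t^{\kappa-1}/(\kappa-1)! .$$
The three cases are:

- For $T>T_c$, $\kappa=j$ and $A=G(s_0)^{j-1}\mu^{-j}$.
- For $T<T_c$, $\kappa=j-1$ and $A=(\delta T^\delta)^{j-1}F(\delta)^{-j}$. There is no pole if $j=1$.
- For $T=T_c$, $\kappa=2j-1$ and $A>0$.

For $0\le P\le1$ we have $0\le e^{-nP}-(1-P)^n\le nP^2e^{-nP}\le1/n$. As $\sigma<1$, the estimates transfer to $q_j$.

Finally, $\operatorname{Re}G(x+\mathrm iy)\le G(x)$ for $x<\delta$, so (8) also holds there for $F-(1-b)G$. The same argument applied to the simple pole of (5) gives $\varphi_n(b)\sim C_bn^{-\sigma_b}$. ∎

### B. Proof of Theorem 3 for $T<T_c$

*1) A bound near tight groups.* Fix $\varepsilon$ with $T'=T(1-\varepsilon)^{-\alpha}<T_c$, and put $k=k(\varepsilon,m)$. Let $\Delta$ be the diameter of the smallest dyadic square containing the closed disc of radius $r_m$ about the origin. A grid of side $2^i$ cuts this disc with conditional probability at most $4r_m/2^i$. Therefore
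$$\mathbb P(\Delta>ur_m\mid\Phi)\le C/u. \tag{9}$$
For $c\ge1$ define
$$R_c=\min\{c\Delta,\ r_k/(1-\varepsilon)\}\ \ge r_m.$$

Let $\mathcal G$ be generated by the grids and $x_m,x_{m+1},\dots$. The variable $\xi=\alpha\sum_{i<m}\log(r_m/r_i)$ is independent of $\mathcal G$. It is a sum of $m-1$ independent exponential variables of rate $\delta$.

Since $\log(1+Tx)\le\log(1+T)+\log^+x$, we have $S(R_c)\le\xi+Y_c$, where
$$Y_c=U+k\log(1+T)+\alpha\sum_{i<k}\log^+\frac{R_c}{\max(r_i,r_m)},\qquad U=\sum_{i\ge k}\log\big(1+T'(r_k/r_i)^\alpha\big).$$
The variable $Y_c$ is nonnegative and $\mathcal G$-measurable.

We claim that $\mathbb E[e^{\delta Y_c}]<\infty$. With $\theta=1/(4k)$, the bound $R_c\le(c\Delta)^\theta(r_k/(1-\varepsilon))^{1-\theta}$ gives
$$e^{\delta Y_c}\le C_c\,(\Delta/r_m)^{1/2}\,e^{\delta U}\prod_{i<k}(r_i^2/r_k^2)^{-(1-\theta)} .$$
By (9), $(\Delta/r_m)^{1/2}$ has bounded mean given $\Phi$. The product is integrable and independent of $U$. As in Appendix A, $e^{\delta U}$ is integrable because $T'<T_c$. This proves the claim.

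Let $\xi_j$ be a sum of $j\ge1$ independent exponential variables of rate $\delta$. Substituting $\xi_j=\log x+y$ in the Gamma integral gives
$$\mathbb E[\exp(-xe^{-\xi_j})]\le Cx^{-\delta}(1+\log^+x)^{j-1}\qquad(x>0). \tag{10}$$
Take $x=ne^{-Y_c}$. For every $E\in\mathcal G$, with $C$ independent of $c$,
$$\mathbb E\big[\exp(-ne^{-S(R_c)});E\big]\le Cn^{-\delta}t^{m-2}\,\mathbb E[e^{\delta Y_c};E]. \tag{11}$$

Under round robin, the square defining $\Delta$ contains all colours. With Lemma 2, this gives $R\le R_1$. Thus (11) proves the last assertion of Theorem 2 and the order in Theorem 3(iii).

Now let $m\ge3$. If $r_{m-1}>r_m/t^2$, one of the exponential summands of $\xi$ is below $2\alpha\log t$. Condition on its value $u$ and apply (10) to the other $m-2$. The resulting factor $e^{\delta u}$ cancels the decay of the density of $u$. Hence
$$\mathbb E\big[\exp(-ne^{-S(R_c)});\,r_{m-1}>r_m/t^2\big]\le C_c\,n^{-\delta}t^{m-3}\log t. \tag{12}$$

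*2) Construction for $m\ge3$.* Fix $\Lambda>2$. A *knot* is a set of $m-1$ stations of diameter at most $1/t$. For a knot $A$, let $x$ be the closest station to $A$ outside it. Make $A\cup\{x\}$ a patch if all of the following hold:

- The distance from $x$ to $A$ is at most $\Lambda$.
- Every station other than $x$ is farther than $1/\Lambda$ from $x$.
- Every other knot is at distance at least $4\Lambda$ from $A$.

Give $A$ the colours $1,\dots,m-1$ in lexicographic order, and give $x$ colour $m$. This is a stationary $(m,2\Lambda)$-patched colouring.

A station in a patch has at most $m-1$ stations, itself included, within distance $1/\Lambda$. So if $\Delta\le1/\Lambda$, the square defining $\Delta$ meets no patch, and $R\le\Delta$. In all cases $R\le\Delta+2\Lambda$, since any patch meeting that square supplies all colours. Together with Lemma 2, this gives $R\le R_c$ for $c=1+2\Lambda^2$.

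*3) Proof of (ii).* We use two events in $\mathcal G$:

- $E_\Lambda$ is the event that $2/\Lambda\le r_m\le\Lambda/2$ and $r_{m+1}-r_m\ge2/\Lambda$. Its probability tends to $1$ as $\Lambda\to\infty$.
- $E'_n$ is the event that $r_m\le t/2$ and that those of the points $0,x_m,x_{m+1},\dots$ lying in $B(0,\Delta+6\Lambda)$ are more than $2/t$ apart. For fixed $\Lambda$, its probability tends to $1$ as $n\to\infty$.

Suppose that $E'_n$ holds and $r_{m-1}\le r_m/t^2$. Then $r_{m-1}\le1/(2t)$, so $A_0=\{x_1,\dots,x_{m-1}\}$ is a knot. Any other knot contains some $x_j$ with $j\ge m$ and a second station within $1/t$ of it. By $E_n'$, such a knot does not meet $B(0,\Delta+5\Lambda)$.

If $A_0$ forms no patch, the square defining $\Delta$ is unchanged, so $R\le\Delta$. If it forms a patch, then $R\le r_m+1/t\le\Delta$. In either case $R\le R_1$. If $E_\Lambda$ also holds, then $A_0\cup\{x_m\}$ is a patch and $\mathcal A$ occurs.

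By (11) and (12), the last term of (7) is therefore at most
$$Cn^{-\delta}t^{m-2}\Big(\mathbb E[e^{\delta Y_1};E_\Lambda^c]+\mathbb E[e^{\delta Y_c};(E'_n)^c]+C_c\frac{\log t}t\Big).$$
Neither $C$ nor $Y_1$ depends on $\Lambda$. Let $n\to\infty$ and then $\Lambda\to\infty$. This proves (ii).

*4) Proof of the gap in (iii).* Let $m=2$, and fix any stationary placement. Call an ordered pair of stations $(x,y)$ *proper* if $x$ stores exactly block 1 and $y$ stores all of block 2. The pairs $(x,y)$ and $(y,x)$ cannot both be proper.

If the two closest stations of a user at $z$ do not form a proper pair, (2) shows that its conditional outage exceeds the genie's by at least
$$c_0\min\{o_2(z)-o_1(z),\,o_3(z)-o_2(z)\},\qquad c_0=\min(p_L-p_{L+1},\,p_K)>0.$$
For a station $x$ with nearest neighbour $y$, let $I_n(x)$ be the integral of this minimum over those $z\in B(x,n^{-1/\alpha})$ whose two closest stations are $x,y$, in this order.

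Put $z=x+n^{-1/\alpha}u$ with $u\ne0$. By (1), $o_1(z)\to0$, while $nP_2(z)$ and $nP_3(z)$ tend to $\beta_2|u|^\alpha$ and $\beta_3|u|^\alpha$, where $\beta_2>\beta_3>0$ almost surely. Hence $n^\delta I_n(x)$ has a positive limit.

Integrate the excess outage over user locations, and assign the contribution of each pair to its midpoint. Stationarity gives
$${\tt P}_{\rm out}(n)-{\tt P}_{\rm genie}(n)\ge c_0\,\mathbb E\sum_{\{x,y\}}\min\{I_n(x),I_n(y)\}.$$
The sum is over mutual nearest neighbours with midpoint in $[0,1]^2$. Such pairs have positive intensity, and the right side does not depend on the placement. By Fatou's lemma it is eventually at least a positive multiple of $n^{-\delta}$. This proves (iii). ∎

### C. Proof of Theorem 3 for $T>T_c$

*1) Construction.* Put $\ell=\sqrt{t/\mu}$ and $w_1=1+3^\alpha T$. Fix an integer $M\ge5(14w_1+28)$, and let $k=k(1/100,\,m(M+1))$. Note that $k>m(M+1)$.

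Three further parameters, $H\ge1$, $0<\eta\le1/20$ and an integer $j_0>m$, will be chosen at the end. Constants $C$ depend only on $\alpha,T,m$, and $C_H$ also depends on $H$. Constants $C',c'$ may depend on all fixed parameters.

Take an independent, uniformly shifted square lattice of mesh $1/\ell$. A lattice point $z$ is an *anchor* if $r_k(z)\le2\ell$ and $r_k(z)>r_k(z')$ for all other lattice points $z'$ within distance $10\ell$. Ties have probability zero. Starting from round robin, each anchor recolours stations within distance $2\ell$ of itself, in two stages.

- *Stage 1.* Give $x_j(z)$ colour $j$ for $j\le m$. Divide the disc into $M$ equal sectors with apex $z$. In each sector, give the colours $1,\dots,m$ to the $m$ remaining stations closest to $z$, or to as many as there are.
- *Stage 2.* If $r_m(z)-r_{m-1}(z)\ge\eta\ell$, give colour $m$ to those $x_j(z)$ with $m<j\le j_0$ that lie in the disc.

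Anchors are more than $10\ell$ apart. The colouring is therefore $(m(M+1),4\ell)$-patched after Stage 1, and $(m(M+1)+j_0,4\ell)$-patched after Stage 2. It is stationary. In what follows we condition on the lattice.

*2) Change of measure.* For an integer $a\ge0$, put
$$r=\sqrt a,\qquad B=B(0,r),\qquad S_a=S(\sqrt{a+1}),\qquad \mathcal B_a=\{a\le R^2<a+1\}\setminus\mathcal A .$$
On $\mathcal B_a$, the disc $B$ misses a colour. The last term of (7) is at most
$$\sum_{a\ge0}\mathbb E[\exp(-ne^{-S_a});\mathcal B_a]. \tag{13}$$

Let $s$ range over a fixed compact neighbourhood of $s_0$ in $(0,\delta)$. All estimates below are uniform in $s$, and we write $F,G$ for $F(s),G(s)$. Let $\mathbb Q$ be the law with density $e^{sS_a-(a+1)(G-F)}$. Under $\mathbb Q$, $\Phi$ is Poisson with intensity measure
$$\nu(dy)=w(y)\,dy/\pi,\qquad w(y)=\big(1+T(\sqrt{a+1}/|y|)^\alpha\big)^s\ge1 .$$
For $a\ge1$ we have $w\le w_1$ on $|y|\ge r/2$. Since $\nu(B(0,\sqrt{a+1}))=(a+1)G$, it follows that
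$$\nu\{|y|^2<u\}\ge aG-w_1(a-u)-C\qquad(a/4\le u\le a). \tag{14}$$

With $\psi(x)=\exp(-sx-e^{-x})$, every event $E$ satisfies
$$\mathbb E[\exp(-ne^{-S_a});E]=n^{-s}e^{(a+1)(G-F)}\,\mathbb E_{\mathbb Q}[\psi(S_a-t);E]\le Cn^{-s}e^{a(G-F)}\mathbb Q(E). \tag{15}$$

Call an event *local* if it depends only on $\Phi\cap B(0,20\ell)$. If $E$ is local and $\ell^2/2\le a\le2\ell^2$, then
$$\mathbb E[\exp(-ne^{-S_a});E]\le C\ell^{-1}n^{-s}e^{a(G-F)}\mathbb Q(E). \tag{16}$$
To see this, let $X$ be the part of $S_a$ due to stations with $20\ell\le|y|\le40\ell$. It is independent of $E$ and the rest of $S_a$. Its summands lie in a fixed interval $[c_1,c_2]\subset(0,\infty)$, and their mean number is at least $\ell^2$. Hence $|\mathbb E_{\mathbb Q}e^{\mathrm iuX}|\le e^{-\ell^2u^2/C}$ for $|u|\le1/c_2$.

Esseen's inequality [13] states that, for any real random variable $X$ and any $c_2>0$,
$$\sup_x\mathbb Q(x\le X\le x+c_2)\le Cc_2\int_{|u|\le1/c_2}|\mathbb E_{\mathbb Q}e^{\mathrm iuX}|\,du .$$
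Here the right side is at most $C/\ell$. As $\psi(x)\le Ce^{-|x|/C}$, we get $\sup_x\mathbb E_{\mathbb Q}[\psi(X+x)]\le C/\ell$, which proves (16).

*3) Reduction to holes of radius about $\ell$.* A Poisson variable of mean $\lambda$ is at most $j$ with probability at most $(1+\lambda)^je^{-\lambda}$. Combining this with Lemma 2 and (14), for every $\varepsilon>0$ we obtain
$$\mathcal B_a\subset\mathcal M_a,\qquad\mathbb Q(\mathcal M_a)\le C'e^{-a(G-\varepsilon)}, \tag{17}$$
for an event $\mathcal M_a$ that depends only on $\Phi\cap B$.

Choose small $\tau,\varepsilon>0$ such that
$$-F(s_0+\tau)+\varepsilon\le3\mu\tau/2,\qquad F(s_0-\tau)-\varepsilon\ge3\mu\tau/4.$$
Apply (15) and (17) with $s=s_0+\tau$ for $a<\ell^2/2$, and with $s=s_0-\tau$ for $a>2\ell^2$. Since $t=\mu\ell^2$, these terms contribute $O(n^{-s_0-\tau/5})$ to (13).

For $\ell^2/2\le a\le2\ell^2$, Steps 4–6 will show that $\mathcal B_a$ lies in a local event $E_a$ with
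$$\mathbb Q(E_a)\le(\beta+o(1))\,a^{m-1}e^{-aG},\qquad\beta=Ce^{-H/5}+C_H\Big(\eta+\frac1{j_0-m}\Big), \tag{18}$$
uniformly in $a$ and $s$.

Assuming (18), take $s=s_0+1/\ell$ if $a<\ell^2$, and $s=s_0-1/\ell$ otherwise. Taylor's formula gives
$$n^{-s}e^{-aF(s)}\le Cn^{-s_0}e^{-\mu|a-\ell^2|/\ell}.$$
Also $\sum_a\ell^{-1}e^{-\mu|a-\ell^2|/\ell}\le C$. By (16), the sum (13) is thus at most $C(\beta+o(1))n^{-s_0}t^{m-1}$. Choosing first $H$ and then $\eta$ and $j_0$ makes $\beta$ arbitrarily small. This proves (i), subject to (18).

*4) Either there is a second hole or an anchor is near the user.* Let $V$ be the event that some disc of radius $\eta\ell/4$, centred at a lattice point and contained in $B(0,20\ell)\setminus B$, has fewer than $k$ stations. There are $O(\ell^4)$ such discs and $w\ge1$, so $\mathbb Q(V)\le C'e^{-\eta^2\ell^2/17}$.

The event $V$ is independent of $\mathcal M_a$. Taking $\varepsilon$ small in (17) gives
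$$\mathbb Q(\mathcal M_a\cap V)\le C'e^{-aG-c'\ell^2},$$
which is absorbed by the $o(1)$ in (18). Any disc of radius $\eta\ell/2$ in $B(0,20\ell)\setminus B$ with fewer than $k$ stations forces $V$. From now on assume $\mathcal B_a\setminus V$.

First, $B$ already misses a colour after Stage 1. Otherwise, Stage 2 of some anchor $z$ with $|z|\le4\ell$ removed a colour $j<m$ from $B$. Then $x_j(z)$, which keeps colour $j$, lies outside $B$. The disc $B(x_j(z),\eta\ell)$ lies in $B(z,r_m(z))$, so it has fewer than $m$ stations. It contains a disc of radius $\eta\ell/2$ disjoint from $B$, which forces $V$.

Lemma 2 applied to Stage 1 now gives $r_k(0)\ge0.99r$. Let $z$ maximize $r_k$ over the lattice points in $B(0,11\ell)$. Since $r_k(\cdot)$ is 1-Lipschitz,
$$r_k(z)\ge r_k(0)-1/\ell\ge0.98r. \tag{19}$$
If $|z|>r/10$, then $B(z,0.98r)\setminus B$ contains a disc of radius $0.04r\ge\eta\ell/2$. If $r_k(z)>2\ell$, then $B(z,2\ell)\setminus B$ contains a disc of radius $\ell/4$. Either case forces $V$. Hence $z$ is an anchor, and $d:=|z|\le r/10$.

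*5) The offset of the anchor has an exponential tail.* Put $\rho=rd\le a/10$. We establish three restrictions on the numbers of stations.

(a) *The disc $\{|y|^2<a-4\rho\}$ has at most $m-1$ stations.* One of $x_1(z),\dots,x_m(z)$ is outside $B$, so
$$r_m(z)\ge r-d. \tag{20}$$
The stated disc lies in $B(0,r-2d)\subset B(z,r-d)$.

(b) *The disc $\{|y|^2<a-14\rho/M\}$ has fewer than $k$ stations.* Write a point of this disc as $y=z+ue$, with $|e|=1$ and $0\le u\le1.1r<2\ell$. For any direction $e'$ in the same sector,
$$|z+ue'|^2\le|y|^2+4\pi ud/M<a .$$
By convexity, the sector truncated at radius $u$ lies in $B$. Suppose the stated disc had $m$ stations in one sector, not counting $x_1(z),\dots,x_m(z)$. Then the $m$ stations coloured in that sector at Stage 1 would all lie in $B$, which is impossible. The disc therefore has at most $m+M(m-1)<k$ stations.

(c) *The crescent $W=B(z,r-14d/M-1/\ell)\setminus B$ has fewer than $k$ stations.* This follows from (b) and the first inequality of (19).

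Each line parallel to $z$ at distance at most $0.9r$ from the origin meets $B(z,r)\setminus B$ in a segment of length $d$. So this set has area at least $1.8\rho$, and its area is at most $2\rho$. Allowing for the smaller radius in $W$,
$$(1/2-28/M)\rho-3\le\nu(W)\le w_1\rho .$$

Now regard $z$ as a fixed lattice point. The disc in (a), the annulus between the discs in (a) and (b), and $W$ are disjoint. The first has mass at most $Ca$, and the second at most $4w_1\rho$. By independence and (14), the $\mathbb Q$-probability of (a)–(c) is at most
$$Ca^{m-1}(1+\rho)^{2k}\exp\Big(-aG+\frac{14w_1+28}M\rho-\frac\rho2\Big)\le Ca^{m-1}e^{-aG-\rho/4}.$$
At most $C(1+x^2)$ lattice points have $\rho\le x$. The union of these local events over $\rho>H$ thus has probability at most $Ce^{-H/5}a^{m-1}e^{-aG}$. This is the first term of $\beta$.

*6) A well-centred anchor acts as the genie.* Let $\rho\le H$, so that $d\le H/r$. By (a), the disc $I=\{|y|^2<a-4H\}$ has at most $m-1$ stations. We claim that at least one of the following two statements fails:

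(d) $B(0,(1-2\eta)r)$ has exactly $m-1$ stations.

(e) The annulus $\{a-4H\le|y|^2\le a+4H+2\}$ has at most $j_0-m$ stations.

Suppose both hold. By (20), the stations in (d) are the $m-1$ closest to $z$ as well as to the origin. They therefore carry the colours $1,\dots,m-1$. Also
$$r_m(z)-r_{m-1}(z)\ge2\eta r-2d\ge\eta\ell,$$
so Stage 2 applies at $z$.

On $\mathcal B_a$ we have $r_m\le R<\sqrt{a+1}$. Thus $x_m$ is within $2\ell$ of $z$. Any station $y$ at least as close to $z$ as $x_m$ satisfies $|y|^2\le(r_m+2d)^2\le a+4H+2$. By (e), the rank of $x_m$ as seen from $z$ lies between $m$ and $j_0$. Hence $x_m$ has colour $m$ and $\mathcal A$ occurs, which contradicts $\mathcal B_a$.

It remains to bound the local event that $I$ has at most $m-1$ stations and (d) or (e) fails. We have $\nu(I)\le Ca$, and (14) gives $e^{-\nu(I)}\le C_He^{-aG}$.

If (d) fails, then either $I$ has at most $m-2$ stations, or one of its $m-1$ stations lies in $I\setminus B(0,(1-2\eta)r)$. This set has mass at most $4w_1\eta a$. The probability of this case is at most $C_H(\eta+1/a)a^{m-1}e^{-aG}$.

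The annulus in (e) is disjoint from $I$ and has mass at most $(8H+2)w_1$. By independence and Markov's inequality, failure of (e) contributes at most $C_H(j_0-m)^{-1}a^{m-1}e^{-aG}$.

Together with Steps 4 and 5, these bounds prove (18). ∎
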